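# Bayesian Optimization by Kernel Regression without Smoothing Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression is a cheap substitute for the Gaussian process in Bayesian optimization, but it is biased, and existing regret guarantees pay for the bias unless the bandwidth shrinks to zero. We show that this payment is avoidable. We keep the surrogate of the BOKE algorithm of Zhu et al., fix its bandwidth at an arbitrary value, and explore by a density ratio. For every positive, positive definite and universal kernel, the resulting algorithm has sublinear regret on every continuous objective, although the surrogate need not converge to the objective. With the Laplace kernel it attains the minimax regret over Hölder classes on an interval and, along a Hilbert curve, in every dimension. With the Gaussian kernel and any positive jitter on a grid, it is minimax up to logarithms in every dimension. These results hold at every bandwidth. In contrast, BOKE with a Gaussian kernel can have linear regret at every fixed bandwidth. The proofs use no confidence intervals for the objective. They show that the sampling loop itself inverts the kernel.

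**Keywords:** Bayesian optimization, kernel regression, smoothing bias, positive definite kernels, minimax regret.

## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function from noisy evaluations by repeatedly maximizing an acquisition function. The usual acquisition functions are built from a Gaussian process posterior [19], which requires linear algebra on a matrix that grows with every evaluation.

One way to avoid this cost is to use weighted averages of the observations. Kernel estimators appear in early work on continuum-armed bandits [1], in tree search [23], in reinforcement learning [8] and in pseudo-Bayesian optimization [5]. GLIS uses inverse distance weights [3]. Zhu et al. [24] proposed BOKE, which combines Nadaraya–Watson regression with an exploration term based on the kernel density of the queries.

Local averaging is biased. The analyses of kernel smoothing in [1, 5, 8, 24] control the prediction error, so they either let the bandwidth vanish or carry a bias term. For example, the cumulative regret bound of [24] contains $\sum_t\omega_f(\ell_t)$, where $\omega_f$ is the modulus of continuity of the objective and $\ell_t$ is the bandwidth. At a fixed bandwidth this term is linear in the horizon. Zhu et al. name smoothing bias, sensitivity to the bandwidth and the lack of finite-time rates among the limitations of their method.

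The closest earlier work with a fixed kernel is in case-based decision theory, where actions are ranked by similarity-weighted payoffs relative to an aspiration level [9, 10]. Guerdjikova [11] showed that a concave similarity leaves only corner actions in the limit. She recovered optimal behavior to any prescribed precision by using a sufficiently convex similarity and a modified aspiration rule.

In this paper, we show that the bandwidth can be fixed at any value. Our algorithm, density-ratio BOKE (DR-BOKE), makes two changes to BOKE. Its exploration term is inversely proportional to the kernel density. It also repeats a query while the acquisition value there exceeds the value at which the query was selected; for the Laplace kernel, this second change only breaks ties. At every bandwidth we prove:

1. sublinear regret on every continuous objective, for every positive, positive definite and universal kernel (Theorem 7);
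2. the minimax regret $T^{(d+s)/(d+2s)}$ for $s$-Hölder objectives in dimension $d$, using the Laplace kernel on an interval or along a Hilbert curve (Theorem 9 and Corollary 10);
3. the same rate up to logarithms, using the isotropic Gaussian kernel with jitter on a grid (Corollary 13).

These exponents are the known optimal ones. What is new is that a smoother of fixed width attains them. With the Laplace kernel of bandwidth $100$ on $[0,1]$, the surrogate varies by a factor of less than $1.03$ over the whole domain, whatever the data, and the regret is still of minimax order. We also show that the original exploration term fails at a fixed bandwidth (Proposition 1) and that positive definiteness cannot be dropped (Proposition 14).

Several ingredients have precedents. Bonuses inversely proportional to a visit count are used in [17, 18], and the exploration term of GLIS is a function of an inverse weight sum [3]. Our decreasing sequence of levels resembles Weber's prevailing charge [21]. Our energy inequality is of the type used for kernel herding and greedy energy minimization [6, 16]. Lemma 8 adapts the chord estimate for greedy sequences in Denktaş [7, Theorem 7]. Our contribution is a reduction of noisy optimization to a deterministic process on signed measures, to which such estimates apply.

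Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 proves the guarantees, Section 5 gives the counterexample for indefinite kernels, and Section 6 lists what remains open.

## 2 Background

Let $k$ be a symmetric kernel on a set $\mathcal X$. For a finite signed measure $\sigma$, write
$$\sigma(g)=\int g\,d\sigma,\qquad K\sigma(x)=\int k(x,u)\,\sigma(du),\qquad \|\sigma\|_k^2=\sigma(K\sigma).$$
We call $k$ *positive definite* if its Gram matrices are positive semidefinite. It then has a reproducing kernel Hilbert space $\mathcal H$, and $|\sigma(g)|\le\|g\|_{\mathcal H}\|\sigma\|_k$ for $g\in\mathcal H$.

The kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$. The Gaussian kernel $e^{-\|x-x'\|^2/(2\ell^2)}$, the Laplace kernel $e^{-\|x-x'\|/\ell}$ and the Matérn kernels are universal on compact sets for every bandwidth $\ell>0$ [15]. We write $u_+=\max\{u,0\}$.

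### 2.1 Problem formulation

Let $f:\mathcal X\to[0,1]$ have maximum $f^*=f(x^*)$. In round $t$ the algorithm queries $x_t$ and observes a noisy value $y_t$ of $f(x_t)$. Its cumulative regret is
$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big).$$
Recommending a uniformly chosen query gives expected simple regret $\mathbb ER_T/T$, so we discuss only $R_T$.

Define the local modulus
$$\omega(r)=\sup\{f^*-f(x):\|x-x^*\|\le r\}.$$
For $s,L>0$, let $\mathcal F(s,L)$ be the class of continuous $f:[0,1]^d\to[0,1]$ with $\omega(r)\le Lr^s$ for all $r$. Its minimax regret has exponent $(d+s)/(d+2s)$ [4, 13, 14]. When $d=1$ and $s$ is unknown, the unimprovable families of exponents are exactly $s\mapsto\max\{m,1-ms/(s+1)\}$ with $m\in[1/2,1]$ [12, Theorem 1]. We use these facts only to interpret our bounds.

### 2.2 Bayesian optimization by kernel regression

The unnormalized kernel density and the Nadaraya–Watson surrogate are
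$$W_t(x)=\sum_{i\le t}k(x,x_i),\qquad m_t(x)=\frac{\sum_{i\le t}k(x,x_i)\,y_i}{W_t(x)}.$$
After an initial design of $T_0\ge1$ points, BOKE [24] takes $x_{t+1}$ to maximize $m_t+\beta_t(W_t+\varrho)^{-1/2}$, where $\beta_t,\varrho>0$.

## 3 The DR-BOKE method

### 3.1 Density-based exploration at a fixed bandwidth

No choice of $\beta_t$ lets BOKE dispense with a shrinking bandwidth.

**Proposition 1.** *Run BOKE on $[0,1]^d$ with a Gaussian kernel of any fixed bandwidth, any $\beta_t,\varrho>0$, any initial design and deterministic tie-breaking. There is a smooth $f$ with values in $[0,1]$ for which noise-free evaluations give $R_T=T$ for all $T$.*

*Proof.* First take $f\equiv0$, so that $x_{t+1}$ minimizes $W_t$. Let $\mu$ minimize $\|\mu\|_k^2$ over probability measures on the cube. Write $I=\|\mu\|_k^2$ and $U=K\mu$. First-order optimality gives $\min U=I$ on the cube.

The function $U$ is positive and analytic on $\mathbb R^d$ and vanishes at infinity, so it is not constant on the cube. Hence $U\ge I+\tau$ on some ball $B$ in the cube, for some $\tau>0$.

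Put $e_t=\sum_{i\le t}\delta_{x_i}-t\mu$. For $t\ge T_0$,
$$(\delta_{x_{t+1}}-\mu)(Ke_t)=\big(W_t(x_{t+1})-\mu(W_t)\big)-t\big(U(x_{t+1})-I\big)\le0.$$
Also $\|\delta_x-\mu\|_k^2=1-2U(x)+I\le1$. Thus $\|e_t\|_k^2\le\|e_{T_0}\|_k^2+t$, and $W_t/t\to U$ uniformly.

It follows that only finitely many queries lie in $B$, so a smaller ball contains none. Let $f$ be a smooth bump of height one supported in that ball. BOKE sees the same data as before and makes the same queries. ∎

### 3.2 The density-ratio criterion

Fix a probability measure $\pi$ on $\mathcal X$, normally the uniform one, and a parameter $b\in[1,T]$. Define
$$a_t(x)=m_t(x)+b\,\frac{K\pi(x)}{W_t(x)},\qquad a_0\equiv\infty. \tag{1}$$

**Algorithm 1 (DR-BOKE).** Input: budget $T$, kernel $k$, measure $\pi$, parameter $b$. Set $t=0$. While $t<T$:

1. Select $z\in\arg\max_x a_t(x)$ and set $\lambda=a_t(z)$.
2. Evaluate $f$ at $z$ and increase $t$ by one. Repeat this step until $a_t(z)\le\lambda$ or $t=T$.

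We call one pass through these steps a *run*, and $\lambda$ its *level*. Ties are broken by any measurable rule.

The reason for (1) is that $a_t\equiv\lambda$ holds exactly when
$$K\Big(\sum_{i\le t}(\lambda-y_i)\delta_{x_i}-b\pi\Big)=0.$$
If $K$ is injective, the kernel cancels from this equation. The sum must then match the positive measure $b\pi$, which it is unlikely to do on a region where $f>\lambda$. Section 4 makes this precise.

### 3.3 Computational complexity

There is no fitting step. Given $K\pi$, one evaluation of (1) costs $O(t)$. With $N_{\rm acq}$ such evaluations per maximization, the total cost is $O(N_{\rm acq}T^2)$, as for BOKE.

Exact maximization is cheap in both settings of Section 4.3. On $N$ points it costs $O(N)$ per round. For the Laplace kernel on an interval, $a_t$ is a ratio of quadratics in $e^{x/\ell}$ between consecutive query locations. Two sweeps give all the coefficients, so it can be maximized in $O(t)$ operations.

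## 4 Convergence analysis

The following assumptions hold throughout this section.

**Assumption A.** The set $\mathcal X\subset\mathbb R^d$ is compact, possibly finite, and $f$ is continuous.

**Assumption B.** The kernel $k:\mathcal X^2\to(0,1]$ is continuous, symmetric and positive definite, with $k(x,x)=1$.

**Assumption C.** Each $y_t$ lies in $[0,1]$ and has conditional mean $f(x_t)$ given $x_t$ and the past.

### 4.1 Residual measures

Number the runs $j=1,\dots,J$. Run $j$ starts after $t_j$ evaluations, at the point $z_j$ and the level $\lambda_j>0$. Thus $t_1=0$ and $\lambda_1=\infty$. Put $t_{J+1}=T$, $\Lambda=\lambda_J$ and $\theta_j=1/(1+\lambda_j)\in[0,1)$, with $\theta_0=0$. Define
$$\sigma_{t,\theta}=\sum_{i\le t}\big(1-\theta(1+y_i)\big)\delta_{x_i}-\theta b\pi,\qquad h_j=\sum_{t_j<i\le t_{j+1}}\big(1-\theta_j(1+y_i)\big).$$
For $t\ge1$,
$$K\sigma_{t,\theta}=W_t\cdot\big(1-\theta(1+a_t)\big). \tag{2}$$

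Call a signed measure *reachable* if it is obtained from zero by finitely many moves of two kinds:

- An *insertion* replaces $\sigma$ by $\sigma+h\delta_z$, where $0\le h\le1$ and $K\sigma(z)=0$.
- A *withdrawal* replaces $\sigma$ by $\sigma-\rho$, where $\rho\ge0$ and $K(\sigma-\rho)\ge0$ on $\mathcal X$.

Both moves preserve $K\sigma\ge0$. An insertion increases $\|\sigma\|_k^2$ by $h^2$. A withdrawal decreases it by $\rho(K\sigma)+\rho(K(\sigma-\rho))\ge0$.

The *residuals* of the algorithm are the measures $\sigma_{t_j,\theta}$ with $1\le j\le J$ and $\theta_{j-1}\le\theta\le\theta_j$. For a given $\theta$, let $\sigma^\theta$ be the residual with the least such $j$.

**Lemma 2.** *On every sample path, $h_j\le1$ for all $j$, $h_j\ge0$ for $j<J$, and $\theta_1\le\dots\le\theta_J$. Every residual $\sigma_{t_j,\theta}$ is reachable and satisfies*
$$\|\sigma_{t_j,\theta}\|_k^2+2b\int_0^\theta\pi(K\sigma^u)\,du\ \le\ \sum_{i<j}h_i^2\ \le\ T. \tag{3}$$

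*Proof.* By (2) and the choice of $z_j$, the function $K\sigma_{t_j,\theta_j}$ is nonnegative and vanishes at $z_j$. For $j=1$ this holds because the measure is zero. During run $j$,
$$\sigma_{t,\theta_j}=\sigma_{t_j,\theta_j}+h\delta_{z_j}, \tag{4}$$
where $h$ is the current partial sum of $h_j$. Hence $K\sigma_{t,\theta_j}(z_j)=h$, and by (2) the test $a_t(z_j)\le\lambda_j$ is the test $h\ge0$. Each increment of $h$ is at most one, which proves the bounds on $h_j$.

For $j<J$, the whole run is therefore a single insertion. In particular $K\sigma_{t_{j+1},\theta_j}\ge0$, so $\theta_j\le\theta_{j+1}$ by (2).

For $\theta\in[\theta_j,\theta_{j+1}]$, the measure $\sigma=\sigma_{t_{j+1},\theta}$ has $K\sigma\ge0$, again by (2). Moreover
$$-\partial_\theta\sigma=\sum_{i\le t_{j+1}}(1+y_i)\delta_{x_i}+b\pi\ \ge\ b\pi.$$
So increasing $\theta$ is a withdrawal, and $\partial_\theta\|\sigma\|_k^2\le-2b\,\pi(K\sigma)$. Summing over the runs gives (3). ∎

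**Remark 3.** Suppose that $k(x,u)\ge k(x,z)k(z,u)$ for all $x,z,u$, as holds for the Laplace kernel. Then every query of Algorithm 1 maximizes $a_t$. Indeed, a continuing run at $z$ has $h<0$ in (4), and $W_t(x)\ge k(x,z)W_t(z)$. Hence
$$1-\theta_j(1+a_t(x))\ge\frac{h\,k(x,z)}{W_t(x)}\ge\frac h{W_t(z)}=1-\theta_j(1+a_t(z)).$$

The next two lemmas show that the algorithm earns almost its level, and that the level rarely falls far below $f^*$. Write $Y_t=\sum_{i\le t}y_i$.

**Lemma 4.** *Suppose that every residual has $\sigma(\mathcal X)\le D$, for a constant $D\ge0$. For $t_j<t\le t_{j+1}$,*
$$t-\theta_j(t+Y_t+b)\le D+1, \tag{5}$$
$$t\min\{\lambda_j,f^*\}-Y_t\le b+2(D+1). \tag{6}$$
*Consequently $\mathbb ER_T\le b+2(D+1)+T\,\mathbb E(f^*-\Lambda)_+$.*

*Proof.* Taking total masses in (4) gives (5). Let $\lambda'=\min\{\lambda_j,f^*\}$. Inequality (5) remains true when $\theta_j$ is increased to $1/(1+\lambda')$. Multiplying by $1+\lambda'\le2$ gives (6). Finally, take $t=T$ and use $\mathbb ER_T=\mathbb E[Tf^*-Y_T]$. ∎

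**Lemma 5.** *Let $\lambda\in[0,1]$ and $c\ge0$, and let $\psi$ be a continuous function with $0\le\psi\le8(f-\lambda)_+$. The probability that $\sigma^\theta(\psi)\ge-c$ for some $\theta\in[1/(1+\lambda),\theta_J]$ is at most $\exp(-b\pi(\psi)+2c)$.*

*Proof.* By Hoeffding's lemma, the conditional mean of $e^{\psi(x_t)(\lambda-y_t)}$ is at most
$$\exp\big(\psi(x_t)(\lambda-f(x_t))+\psi(x_t)^2/8\big)\le1.$$
Thus $e^{Z_t}$ is a supermartingale, where $Z_t=\sum_{i\le t}\psi(x_i)(\lambda-y_i)$.

On the stated event, write $\sigma^\theta=\sigma_{t,\theta}$ and $\theta=1/(1+\lambda')$ with $\lambda'\le\lambda$. Then
$$Z_t\ge\sum_{i\le t}\psi(x_i)(\lambda'-y_i)=b\pi(\psi)+(1+\lambda')\,\sigma^\theta(\psi)\ge b\pi(\psi)-2c.$$
The maximal inequality for nonnegative supermartingales gives the bound. ∎

Together these lemmas reduce the regret to two deterministic estimates.

**Proposition 6.** *Let $\varphi:\mathcal X\to[0,1]$ be continuous with $\pi(\varphi)>0$, and suppose that $f\ge f^*-\Delta$ wherever $\varphi>0$. If every residual satisfies*
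$$\sigma(\mathcal X)\le D\qquad\text{and}\qquad\sigma(\varphi)\ge-b\pi(\varphi)/4,$$
*then*
$$\mathbb ER_T\le b+2(D+1)+T\Delta+\frac{T}{4b\,\pi(\varphi)}.$$

*Proof.* For $\epsilon>0$, apply Lemma 5 with $\lambda=f^*-\Delta-\epsilon$, $\psi=8\epsilon\varphi$ and $c=2\epsilon b\pi(\varphi)$. This gives
$$\mathbb P[\Lambda\le f^*-\Delta-\epsilon]\le e^{-4\epsilon b\pi(\varphi)}.$$
If $\lambda<0$, the event is empty and the bound still holds. Integrate over $\epsilon$ and use Lemma 4. ∎

### 4.2 Algorithmic consistency

**Theorem 7.**

*(i) Let $k$ be universal and let $\pi$ have full support. There is a sequence $b_T^0=o(T)$, depending only on $\mathcal X,k,\pi$, such that any choice $b_T^0\le b=o(T)$ gives $\mathbb ER_T=o(T)$ for every continuous $f$.*

*(ii) Let $\mathcal X=[0,1]^d$, let $\pi$ be uniform, and let $k$ be a Matérn kernel of smoothness $\nu>0$ and any bandwidth. For $\sqrt T\le b\le T$,*
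$$\mathbb ER_T\le Cb+T\,\omega\Big(C\big(\sqrt T/b\big)^{1/(d+\nu)}\Big),$$
*where $C$ depends only on $k$ and $d$.*

*Proof.* (i) A residual has $\|\sigma\|_k\le\sqrt T$ by (3), and its total variation is at most $T+b\le2T$. For continuous $g$ it follows that
$$|\sigma(g)|\le\kappa_T(g):=\inf_{g'\in\mathcal H}\Big(\sqrt T\,\|g'\|_{\mathcal H}+2T\|g-g'\|_\infty\Big).$$
Universality gives $\kappa_T(g)=o(T)$.

Enumerate as $\varphi_1,\varphi_2,\dots$ the functions $(1-q\|\cdot-x\|)_+$, where $q$ is a positive integer and $x$ ranges over a countable dense subset of $\mathcal X$. Let $n_T$ be the largest integer $n\in[1,\sqrt T]$ such that
$$4\kappa_T(\varphi_i)\le\pi(\varphi_i)\,T/n\quad\text{for all }i\le n,$$
and let $n_T=1$ if there is none. Then $n_T\to\infty$. Set $b_T^0=T/n_T\ge\sqrt T$.

Given $f$ and $\Delta>0$, some $\varphi_i$ is supported in $\{f\ge f^*-\Delta\}$. For large $T$, Proposition 6 applies to it with $D=\kappa_T(1)$. Hence $\limsup_T\mathbb ER_T/T\le\Delta$, and $\Delta$ was arbitrary.

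(ii) The space $\mathcal H$ is the Sobolev space of order $\nu+d/2$ on the cube, with an equivalent norm [22, Chapter 10]. So we may take $D=\|1\|_{\mathcal H}\sqrt T$.

For $r\le1$, rescale a fixed smooth bump to a subcube of side $r$ containing $x^*$. This gives $\varphi$ with $\pi(\varphi)=c_1r^d$ and $\|\varphi\|_{\mathcal H}\le c_2r^{-\nu}$. Choose $r$ so that $bc_1r^d=4c_2r^{-\nu}\sqrt T$.

If $r\le1$, Proposition 6 applies with $\Delta=\omega(\sqrt d\,r)$, and its last term is at most $\sqrt T/(16c_2)$. If $r>1$, then $R_T\le T\omega(\sqrt d\,r)$ trivially. ∎

### 4.3 Regret analysis

The bound $\|\sigma\|_k\le\sqrt T$ is too coarse for optimal rates. We now replace it by sharper estimates near the maximizer.

#### 4.3.1 The Laplace kernel

For $r>0$ and $x\in\mathbb R$, define the tent function
$$\varphi_{r,x}(z)=\frac{\sinh\big((r-|z-x|)_+\big)}{\sinh r}.$$
Its integral over $\mathbb R$ is $2\tanh(r/2)$. The next lemma holds however many moves have been made. Its first step follows the chord argument of [7], with hyperbolic chords and with arbitrary withdrawals allowed.

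**Lemma 8.** *Let $\mathcal X=[0,A]$ and $k(x,x')=e^{-|x-x'|}$. Every reachable $\sigma$ satisfies*
$$\sigma(\mathcal X)\le6(A+2),\qquad \sigma(\varphi_{r,x})\ge-4\log_2(8/r)\quad(0<r\le1,\ x\in\mathbb R).$$

*Proof.* Regard $S=K\sigma$ as a function on $\mathbb R$. Outside $\mathcal X$ it is a positive multiple of its value at the nearest endpoint, so $S\ge0$ everywhere.

*Step 1: a chord bound.* For $u\le x\le w$ with $u<w$, let
$$B_\sigma(u,x,w)=S(x)-\frac{\sinh(w-x)\,S(u)+\sinh(x-u)\,S(w)}{\sinh(w-u)}.$$
This is the error at $x$ of interpolating $S$ at $u$ and $w$ from $\operatorname{span}\{e^x,e^{-x}\}$.

By linearity, $B_\sigma(u,x,w)=\sigma(G)$, where $G(z)=B_{\delta_z}(u,x,w)$. Direct calculation gives $G=0$ outside $(u,w)$, and
$$0\le G(z)=\frac{2\sinh(z-u)\sinh(w-x)}{\sinh(w-u)}\le2\tanh(z-u)\le2(z-u)\qquad(u<z\le x).$$
Here we used $\sinh(w-u)\ge\cosh(z-u)\sinh(w-x)$. The mirror-image formula holds for $x\le z<w$.

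We prove by induction over the moves that
$$B_\sigma(u,x,w)\le2(w-u)\quad\text{for all such }u,x,w. \tag{7}$$
This holds for $\sigma=0$. Withdrawals preserve it because $G\ge0$, and insertions outside $(u,w)$ change nothing.

Consider an insertion at $z\in(u,w)$. By symmetry we may assume $z\le x$. Comparing the interpolants on $[u,w]$ and $[z,w]$ gives
$$B_\sigma(u,x,w)=B_\sigma(z,x,w)+\frac{\sinh(w-x)}{\sinh(w-z)}\,B_\sigma(u,z,w).$$
Before the insertion, $S(z)=0$ and $S\ge0$, so the last term is nonpositive. By induction, the left side is then at most $2(w-z)$. The insertion adds at most $G(z)\le2(z-u)$, which proves (7).

*Step 2: upper bounds.* For $(u,w)=(x-r,x+r)$ we have $G=\tanh(r)\,\varphi_{r,x}$. Thus
$$\sigma(\varphi_{r,x})\le4r\coth r\qquad(r>0,\ x\in\mathbb R). \tag{8}$$
Take $r=1$ and integrate over $x\in[-1,A+1]$. This gives $2\tanh(1/2)\,\sigma(\mathcal X)\le4\coth(1)(A+2)$, which implies the first claim.

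*Step 3: the lower bound.* We have
$$\varphi_{2r,x}=\varphi_{r,x}+\frac{\varphi_{r,x-r}+\varphi_{r,x+r}}{2\cosh r},$$
because both sides agree on $x+r\mathbb Z$ and lie in $\operatorname{span}\{e^z,e^{-z}\}$ between these points. By (8),
$$\sigma(\varphi_{r,x})\ge\sigma(\varphi_{2r,x})-\frac{4r}{\sinh r}.$$
As $R\to\infty$, we have $\sigma(\varphi_{R,x})\to S(x)\ge0$. Iterating therefore gives
$$\sigma(\varphi_{r,x})\ge-4\sum_{i\ge0}\frac{2^ir}{\sinh(2^ir)}.$$
At most $1+\log_2(1/r)$ terms have $2^ir<1$, and each is at most one. Since $v/\sinh v$ is decreasing, the other terms sum to at most $\sum_{i\ge0}2^i/\sinh(2^i)<2$. ∎

**Theorem 9.** *Let $\mathcal X=[0,1]$, let $\pi$ be uniform, and let $k(x,x')=e^{-|x-x'|/\ell}$ with any $\ell>0$. For every $0<r\le\min\{\ell,1/2\}$ with $br\ge18\log_2(8\ell/r)$,*
$$\mathbb ER_T\le b+T\,\omega(2r)+\frac{T}{3br}+26+\frac{12}{\ell}.$$

*Proof.* Choose an interval $[x-r,x+r]\subset[0,1]$ containing $x^*$, and put $\varphi(z)=\varphi_{r/\ell,\,x/\ell}(z/\ell)$. Since $r\le\ell$,
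$$\pi(\varphi)=2\ell\tanh\big(r/(2\ell)\big)\ge0.92\,r.$$
Rescale the domain by $1/\ell$. By Lemmas 2 and 8, every residual satisfies $\sigma(\mathcal X)\le12+6/\ell$ and
$$\sigma(\varphi)\ge-4\log_2(8\ell/r)\ge-b\pi(\varphi)/4.$$
Apply Proposition 6 with $\Delta=\omega(2r)$. ∎

The scale $r$ is not an input to the algorithm. The bias term $T\omega_f(\ell)$ has been replaced by $T\omega(2r)$ at whichever admissible scale is best for $f$.

For higher dimensions we use a standard device of global optimization [20]. The Hilbert curve is a surjection $\Phi:[0,1]\to[0,1]^d$ with $\|\Phi(u)-\Phi(u')\|\le C_d|u-u'|^{1/d}$. For $d=1$, let $\Phi$ be the identity.

**Corollary 10.** *Apply the algorithm of Theorem 9 to $f\circ\Phi$. For all $s,L>0$, all $f\in\mathcal F(s,L)$ and all $b\in[1,T]$,*
$$\mathbb ER_T\le b+C\,T\,b^{-s/(d+s)},\qquad C=C(d,s,L,\ell).$$
*In particular, $b=T^{(d+s)/(d+2s)}$ gives $\mathbb ER_T=O\big(T^{(d+s)/(d+2s)}\big)$.*

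*Proof.* The local modulus of $f\circ\Phi$ at a preimage of $x^*$ is at most $LC_d^sr^{s/d}$. Take $r=b^{-d/(d+s)}$ in Theorem 9. This is admissible once $b$ exceeds a constant depending on $d,s,\ell$. For smaller $b$, use $R_T\le T$. The additive constants are absorbed because $Tb^{-s/(d+s)}\ge1$. ∎

For $d=1$, the choice $b=T^m$ attains the adaptive exponents of Section 2.1 for all $s$ at once.

#### 4.3.2 The Gaussian kernel

For the Gaussian kernel we use the integral term in (3). We first state a bound for any finite decision set, where $K$ denotes the Gram matrix. The quantity $\Gamma$ below bounds the maximal leverage, as in [2].

**Theorem 11.** *Let $\mathcal X$ have $N$ points, let $\pi$ be uniform, and suppose that $K\succeq\eta I$ with $\eta>0$. Put $P=I-\eta K^{-1}$, and let $\Gamma\ge\max\{1,N\max_xP_{xx}\}$. If $T\ge3$ and*
$$14\sqrt{\Gamma NT\ln T/\eta}\le b\le T,$$
*then $\mathbb ER_T\le9b$.*

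*Proof.* Every residual satisfies $\sigma(\mathcal X)\le\sqrt{N/\eta}\,\|\sigma\|_k\le b$. Thus Lemma 4 holds with $D+1\le2b$. Let $\epsilon=b/T$. It suffices to prove
$$\mathbb P[\Lambda\le f^*-2\epsilon]\le2/T, \tag{9}$$
since Lemma 4 then gives $\mathbb ER_T\le7b+2\le9b$. As $\Lambda>0$, we may assume $f^*>2\epsilon$. Put
$$\theta_*=\frac1{1+f^*},\qquad\theta_-=\frac1{1+f^*-\epsilon},\qquad\theta_+=\frac1{1+f^*-2\epsilon}.$$

Let $\mathcal E$ be the event that $Y_t\le tf^*+b$ for all $t\le T$. By the maximal Azuma–Hoeffding inequality, $\mathbb P[\mathcal E^c]\le e^{-2b^2/T}\le1/T$. Suppose that $\mathcal E$ holds and $\Lambda\le f^*-2\epsilon$. Let $j\ge2$ be the least index with $\theta_j\ge\theta_+$.

*Step 1: the total inserted mass.* If round $t$ belongs to run $i$, then (5) and $\mathcal E$ give $t-2b\le\theta_it(1+f^*)+2b$. Hence $\theta_i\ge\theta_*(1-4b/t)$, and
$$1-\theta_i(1+y_t)\le\theta_*(f^*-y_t)+8b/t.$$
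Round $t_j$ belongs to run $j-1$, whose level exceeds $f^*-2\epsilon$. So (6) gives $t_jf^*-Y_{t_j}\le2\epsilon T+5b=7b$. Summing over $t\le t_j$,
$$\sum_{i<j}h_i^2\le\sum_{i<j}h_i\le7b+8b(1+\ln T)\le23\,b\ln T.$$

*Step 2: a residual with small potential.* We have $\theta_+-\theta_-\ge\epsilon/4$. By (3) at $\theta=\theta_+$, there is $u\in[\theta_-,\theta_+]$ such that $S=K\sigma^u\ge0$ satisfies $\pi(S)\le46\ln T/\epsilon$.

*Step 3: its mass at the maximizer.* The matrix $P$ is positive semidefinite, so $|P_{xx'}|\le\Gamma/N$ for all $x,x'$. Since $\eta\sigma^u=S-PS$ and $S\ge0$,
$$\sigma^u(\{x^*\})\ge-\frac\Gamma\eta\,\pi(S)\ge-\frac{46\,\Gamma T\ln T}{\eta b}\ge-\frac b{4N}.$$
Apply Lemma 5 with $\lambda=f^*-\epsilon$, $\psi=8\epsilon\mathbf 1_{\{x^*\}}$ and $c=2\epsilon b/N$. Such a residual exists with probability at most $e^{-4b^2/(NT)}\le1/T$. This proves (9). ∎

Now let $\mathcal X=\{1/n,2/n,\dots,1\}^d$, so that $N=n^d$. For any bandwidth $\ell>0$ and any jitter $\eta\in(0,1/2]$, consider
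$$k(x,x')=(1-\eta)\,e^{-\|x-x'\|^2/(2\ell^2)}+\eta\,\mathbf 1\{x=x'\}. \tag{10}$$
As the grid is refined, the jitter carries a vanishing fraction of each row sum of $K$. The following lemma is proved in Appendix A.

**Lemma 12.** *For the kernel (10), one may take $\Gamma=C(d,\ell)\ln^{2d}(N/\eta)$.*

**Corollary 13.** *Let $f\in\mathcal F(s,L)$ and $T\ge3$. Run Algorithm 1 with the kernel (10), uniform $\pi$, $n=\lceil T^{1/(d+2s)}\rceil$ and $b=\min\{T,14\sqrt{\Gamma NT\ln T/\eta}\}$, where $\Gamma$ is as in Lemma 12. The regret against the maximum of $f$ over the whole cube satisfies*
$$\mathbb ER_T\le C\,T^{(d+s)/(d+2s)}(\ln T)^{d+1/2},\qquad C=C(d,s,L,\ell,\eta).$$

*Proof.* The expected regret against the best grid point is at most $9b$, by Theorem 11 if $b<T$ and trivially if $b=T$. Restricting to the grid adds at most $TL(\sqrt d/n)^s$. ∎

## 5 The role of positive definiteness

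Classical kernel regression does not require a positive definite kernel. The guarantees above fail without one, even on a finite set. In the following example, Algorithm 1 starts after an initial design.

**Proposition 14.** *Let $\mathcal X=F\cup\{x^*\}$ be finite, and let $k:\mathcal X^2\to(0,1]$ be symmetric with unit diagonal. Suppose that the Gram matrix $K_F$ is strictly positive definite and that $\det K<0$. There are a measure $\pi$ of full support and an initial design in $F$ such that, for $f=\mathbf 1_{\{x^*\}}$ and noise-free evaluations, Algorithm 1 never queries $x^*$, whatever $b$ and $T$ are.*

*Proof.* Let $w=K_F^{-1}k(F,x^*)$, viewed as a signed measure on $F$. By the Schur complement formula, $\gamma=Kw(x^*)-1>0$.

Give $x^*$ mass $p>0$ under $\pi$ and spread the rest uniformly on $F$. For small $p$, the measure $\pi'=\pi|_F+pw$ is positive. It satisfies
$$K\pi'=K\pi\ \text{ on }F,\qquad K\pi'(x^*)=K\pi(x^*)+p\gamma.$$
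Let the initial design contain $\lceil n\pi'(\{x\})\rceil$ copies of each $x\in F$, and let $T_0$ be its size.

As long as all queries lie in $F$, we have $a_t=bK\pi/W_t$, and every run has length one. Put
$$c_t=\min_F\frac{W_t}{K\pi}\ge t\min k,\qquad e_t=\sum_{i\le t}\delta_{x_i}-c_t\pi'.$$
On the set $F$, the measure $e_{T_0}$ arises by a withdrawal from the nonnegative measure $\sum_{i\le T_0}\delta_{x_i}-n\pi'$, whose mass is at most $\#F$. Each later step is an insertion followed by a withdrawal. Hence $\|e_t\|_k\le\#F+\sqrt t$. Since $Ke_t(x^*)=w(Ke_t)$,
$$W_t(x^*)-c_tK\pi(x^*)=Ke_t(x^*)+c_tp\gamma\ \ge\ tp\gamma\min k-\|w\|_k(\#F+\sqrt t).$$
For large $n$, this is positive for all $t\ge T_0$. Then $a_t(x^*)<\max_Fa_t$, and the claim follows by induction. ∎

The Epanechnikov kernel $(1-|x-x'|^2/\ell^2)_+$ is an example. Take $F=\{-h,h\}$ and $x^*=0$ with $0<h<\ell/2$. Then $\det K=-8(h/\ell)^6<0$.

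## 6 Conclusions

The bias of kernel regression need not be a barrier to optimization. With density-ratio exploration and a positive definite universal kernel, any fixed bandwidth gives sublinear regret, and in the settings of Section 4.3 it gives the minimax exponent. No kernel matrix is inverted by the algorithm.

The results have the following limitations.

- **Continuous isotropic kernels:** For $d\ge2$, our optimal rates use either a Hilbert curve or a grid with jitter. For an unmodified Matérn kernel on the cube, we prove only the slower rate of Theorem 7(ii). It is open whether Lemma 8 has an analogue there.
- **Easy objectives:** Every bound contains the term $b$. We do not obtain the faster rates that Gaussian process or zooming methods can achieve on favorable objectives.
- **Model and implementation:** We assume bounded observations, a known horizon and exact maximization of the acquisition function. We report no experiments.

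## Appendix A. Omitted proofs

*Proof of Lemma 12.* Fix a grid point $x$ and put $p=P_{xx}\le1$. We may assume $p>1/N$. Let $k_0$ be the Gaussian kernel on $\mathbb R^d$, with Hilbert space $\mathcal H_0$. Set
$$\alpha=K^{-1}\mathbf 1_{\{x\}},\qquad g=(1-\eta)\sum_{u\in\mathcal X}\alpha_uk_0(\cdot,u).$$
With $K_1=K-\eta I$, the restriction of $g$ to the grid is $K_1\alpha=P\mathbf 1_{\{x\}}$. Therefore $g(x)=p$, and
$$\sum_{u\in\mathcal X}g(u)^2+\eta\|g\|_{\mathcal H_0}^2\le\alpha^{\mathsf T}(K_1^2+\eta K_1)\alpha=p. \tag{11}$$

By the reproducing property, an $m$-th derivative of $g$ along a unit vector is bounded in absolute value by
$$\|g\|_{\mathcal H_0}\,\ell^{-m}\sqrt{(2m-1)!!}\le\eta^{-1/2}\ell^{-m}\sqrt{2^mm!}.$$
Take $m=\lceil\max\{2e^2d/\ell^2,\ \ln(64N^2/\eta)\}\rceil$, and let $q$ be the Taylor polynomial of $g$ at the origin of degree $m-1$. Using $m!\ge(m/e)^m$, we obtain on the cube
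$$|g-q|\le\Big(\frac{(2d/\ell^2)^m}{\eta\,m!}\Big)^{1/2}\le\frac1{8N}\le\frac p8.$$

Let $M=\max_{[0,1]^d}|q|\ge7p/8$. Markov's inequality for polynomials on $[0,1]$ gives $|\partial_iq|\le2m^2M$ on the cube. Hence $|q|\ge M/2$, and so $|g|\ge p/4$, on a subcube of side $\delta=1/(4dm^2)$.

If $n\delta\ge1$, this subcube contains at least $N(\delta/2)^d$ grid points, and (11) gives $Np\le16(2/\delta)^d$. If $n\delta<1$, then $Np\le N<\delta^{-d}$. In both cases $Np\le16(8dm^2)^d$. Since $m\le C(d,\ell)\ln(N/\eta)$, the lemma follows. ∎
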